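# Optimal Tests and Confidence Regions for Two-Stage Distribution Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In distribution regression, each label is attached to a probability distribution that is seen only through a bag of $N$ draws. Convergence rates for this problem have been studied for a decade, but the construction of tests and confidence regions has been left open. We solve this problem for well-specified regression on kernel mean embeddings, with the set kernel or the Gaussian kernel. We construct a goodness-of-fit test, adaptive confidence balls and pointwise confidence intervals, all valid in finite samples. The test also has a standard normal calibration that is uniform over designs. Lower bounds that match up to constants determine, for each task, the bag size at which it becomes as easy as with fully observed distributions. Testing, adaptive coverage and pointwise inference all need polynomially larger bags than estimation does.

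## 1 Introduction

Many labels describe a population: the vote share of a district, say, or a diagnosis made from a patient's blood cells. *Distribution regression* learns the map from distributions to such labels (Póczos et al., 2013). Its data arise by *two-stage sampling*. One first draws order $n$ labelled distributions, and then observes a *bag* of $N$ points from each.

Most of the theory concerns point estimation. With observed distributions, the optimal excess risk is $n^{-bc/(bc+1)}$, where $b$ measures eigenvalue decay and $c$ measures smoothness (Caponnetto and De Vito, 2007). Szabó et al. (2016) showed that ridge regression on empirical mean embeddings keeps this rate if $N\gtrsim n^{b(c+1)/(bc+1)}\log n$. Fang et al. (2020) and Bachoc et al. (2023) lowered this requirement, and recent work treats classification (Fiedler, 2026) and unlabelled bags (Kim and Kim, 2026).

These bounds involve unknown parameters, so they do not tell a user how accurate a fitted predictor is. Bachoc et al. (2023, Remark 3.12) pose the construction of tests and confidence regions as an open problem. The closest result we know is a central limit theorem for a measure-indexed ridge estimator in an in-context learning model (Shang et al., 2026). We know of no lower bounds for inference that depend on the bag size.

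Our procedures combine several existing tools. Cross-products of replicates are a classical remedy for measurement error (Fuller, 1987). Nonlinear features can be debiased by inserting independent estimates into a power series (Cesa-Bianchi et al., 2011; Koltchinskii and Li, 2023). Spectrally whitened quadratic statistics give optimal tests in other models (Hagrass et al., 2024; Breunig and Chen, 2024), and risk estimates give adaptive confidence balls (Robins and van der Vaart, 2006; Cai and Low, 2006). For normal calibration we use the cross U-statistic of Kim and Ramdas (2024), applied to bias-corrected Hilbert-valued scores as in Martinez-Taboada et al. (2023) and Zenati et al. (2025).

We make four contributions. i) We estimate the excess risk of a predictor from bags alone, with an error bound that requires no assumption on the design. ii) We derive a goodness-of-fit test, together with a Berry–Esseen bound for its normal calibration. iii) We construct confidence intervals, and confidence balls that cover under a minimal smoothness $a$ while adapting to unknown $b$ and $c\ge a$. iv) We prove that the following rates are optimal. The *critical bag size* is the order of $N$ that is necessary and sufficient for the first term, the one-stage rate, to dominate.

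| Task | Optimal squared separation, radius or length | Critical bag size |
|---|---|---|
| Test | $r_{\rm test}=n^{-\frac{2bc}{2bc+1}}+(nN)^{-\frac{c}{c+1}}$ | $n^{\frac{2b-1}{2bc+1}}$ |
| Confidence ball | $r_{\rm ball}=n^{-\frac{bc}{bc+1}}+(nN)^{-\frac{a}{a+1}}$ | $n^{\frac{bc/a-1}{bc+1}}$ |
| Pointwise interval | $r_{\rm int}=n^{-\frac{c-1}{c}}+(nN)^{-\frac{c-1}{c+1}}$ | $n^{1/c}$ |

For example, let $b=c=2$ and $a=1$. Bags of size $n^{1/5}$ suffice for estimation (Proposition 6). Testing needs $n^{1/3}$, intervals need $n^{1/2}$, and confidence balls need $n^{3/5}$.

Section 2 describes the model. Sections 3 and 4 construct an estimator and an estimate of its risk. Section 5 gives the tests and confidence regions, Section 6 the lower bounds, and Section 7 the limitations.

## 2 Two-stage distribution regression

### 2.1 Sampling setting

Let $(P_i,Y_i)$, $i\le4n$, be i.i.d., where $P_i$ is a distribution on a space $\Omega$ and $Y_i\in\mathbb R$. The law $\rho$ of $P_i$ is the *design*. Given all these pairs, the points $X_{ij}\sim P_i$, $j\le N$, are independent. We observe only the $X_{ij}$ and the $Y_i$, and the target is $f^*(P)=\mathbb E[Y\mid P]$. We assume $n,N\ge2$, and divide the bags into folds $I_1,\dots,I_4$ of size $n$.

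### 2.2 Embeddings of distributions

Let $\phi$ be a measurable map from $\Omega$ to the unit ball of a separable Hilbert space $\mathcal H$, and let $\mu_P=\int\phi\,dP$. We consider the *set kernel* and the *Gaussian kernel*,
$$K(P,Q)=\langle\mu_P,\mu_Q\rangle\qquad\text{and}\qquad K(P,Q)=e^{-\gamma\|\mu_P-\mu_Q\|^2}.$$
In both cases $K(P,Q)=\langle\Phi_P,\Phi_Q\rangle$ for features in the unit ball of a separable Hilbert space $\mathcal G$. Define
$$f_w(P)=\langle w,\Phi_P\rangle,\qquad T=\mathbb E[\Phi_P\otimes\Phi_P],\qquad \|w\|_\rho^2=\langle w,Tw\rangle=\int f_w^2\,d\rho.$$

### 2.3 Regularity conditions

**Assumption 1 (Bounded model).** $|Y|\le1$, and $f^*=f_{w^*}$ for some $\|w^*\|\le1$.

**Assumption 2 (Source condition, $c\in[1,2]$).** $w^*=T^{(c-1)/2}g$ for some $\|g\|\le1$.

**Assumption 3 (Eigenvalue decay, $b>1$).** The eigenvalues of $T$ satisfy $\tau_j\le\beta j^{-b}$, where $\beta\ge2^b$ is fixed.

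Assumption 1 is always in force. Other known bounds reduce to it by rescaling $Y$. Let $\mathcal M(c)$ be the set of laws satisfying Assumptions 1 and 2, and let $\mathcal M(b,c)$ be those that also satisfy Assumption 3. These classes shrink as $c$ grows, and $\mathcal M(1)$ imposes only Assumption 1. The excess risk of $f_w$ is $\|w-w^*\|_\rho^2$.

Fix a level $\alpha\in(0,1/4)$ and an accuracy $\varepsilon\in(0,1/2]$. The constants $C_0,C_1,C_2$ used by our procedures depend only on $\alpha,\varepsilon,\gamma$. Other constants may also depend on the fixed parameters of the classes, but never on $n$, $N$ or the unknown law.

## 3 A spectral estimator on split bags

We first estimate each feature $\Phi_P$ from half a bag.

**Lemma 4 (Nearly unbiased features).** There are a constant $\kappa\ge1$ and a $\mathcal G$-valued statistic $\Psi$ of $\lfloor N/2\rfloor$ draws such that, for every $P$,
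$$\|\Psi\|\le\kappa,\qquad \mathbb E_P\|\Psi-\mathbb E_P\Psi\|^2\le\kappa^2/N,\qquad\|\mathbb E_P\Psi-\Phi_P\|\le\Delta_N.$$
Here $\Delta_N=0$ for the set kernel, and $\Delta_N=C^N/\sqrt{\lfloor N/2\rfloor!}$ for the Gaussian kernel.

**Assumption 5 (Minimal bag size).** $\Delta_N\le1/(nN)$.

We impose this in Sections 3–5. It always holds for the set kernel. For the Gaussian kernel it holds once $N$ exceeds a constant multiple of $\log n/\log\log n$, and Proposition 13 shows that this order is necessary for any polynomial rate.

Let $\Psi_i,\Psi_i'$ be computed from disjoint halves of bag $i$, and set
$$\hat T=\frac1{2n}\sum_{i\in I_1}(\Psi_i\otimes\Psi_i'+\Psi_i'\otimes\Psi_i),\qquad \hat V=\frac1n\sum_{i\in I_1}\Psi_i\otimes\Psi_i,\qquad\hat h=\frac1n\sum_{i\in I_1}Y_i\Psi_i.$$
Let $\mathcal G_\lambda$ be the span of the eigenvectors of $\hat T$ with eigenvalue at least $\lambda>0$. Let $\Pi_\lambda$ be the orthogonal projection onto $\mathcal G_\lambda^\perp$. Let $B_\lambda$ equal $\hat T^{-1}$ on $\mathcal G_\lambda$ and zero on $\mathcal G_\lambda^\perp$. Our estimator is
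$$\hat w_\lambda=B_\lambda\hat h,\qquad \lambda\ge\lambda_0:=C_0\big\{(nN)^{-1/2}+\log(en)/n\big\}.$$
The following auxiliary bound serves as a benchmark.

**Proposition 6 (Estimation error).** Let $\lambda=\max\{\lambda_0,n^{-b/(bc+1)},(nN)^{-1/(c+1)}\}$. On $\mathcal M(b,c)$, with probability at least $1-\alpha$,
$$\|\hat w_\lambda-w^*\|_\rho^2\lesssim n^{-bc/(bc+1)}+(nN)^{-c/(c+1)}.$$

Thus $N\gtrsim n^{(b-1)/(bc+1)}$ suffices for estimation at the one-stage rate. Appendix B proves both results.

## 4 A cross U-statistic for the excess risk

For a candidate $w$, define the score
$$Z_i(w)=(Y_i-\langle w,\Psi_i'\rangle)\,\Psi_i.$$
The two halves of a bag are conditionally independent, so this score has mean $T(w^*-w)$ up to an error of order $\Delta_N$. We estimate its squared norm after whitening.

Write $D_A(\lambda)=\operatorname{tr}A(A+\lambda)^{-1}$. For $a\in[1,2]$, choose the cutoff
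$$\hat\lambda_a=\min\Big\{\lambda\ge\max\{\lambda_0,(nN)^{-1/(a+1)}\}:\ D_{\hat V}(\lambda)+1\le n^2\lambda^{2a}\Big\}.\tag{1}$$
Fold $I_2$ selects a direction, and fold $I_3$ evaluates it:
$$\hat u=B_{\hat\lambda_a}\frac1n\sum_{i\in I_2}Z_i(w),\qquad \xi_i=\langle\hat u,Z_i(w)\rangle\quad(i\in I_3).$$
Let $U(w)$ and $S(w)^2$ be the empirical mean and variance of the $\xi_i$.

**Theorem 7 (Estimation of the excess risk).** Let $w$ be computed from $I_1\cup I_4$, with $\|w\|\le2$. Put $v=w^*-w$ and $\lambda=\hat\lambda_a$. On $\mathcal M(1)$, with probability at least $1-\alpha$,
$$\big|U(w)-\|v\|_\rho^2\big|\le\varepsilon\|v\|_\rho^2+\|\Pi_\lambda v\|_\rho^2+C_1\lambda^a,\tag{2}$$
$$\|\Pi_\lambda T^{(c-1)/2}g\|_\rho^2\le(2\lambda)^c\|g\|^2\quad\text{for all }g\in\mathcal G,\ c\in[1,2].\tag{3}$$
Under Assumption 3, the event can be chosen so that also
$$\lambda^a\lesssim n^{-2ba/(2ba+1)}+(nN)^{-a/(a+1)}.\tag{4}$$

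The proof is in Appendix C. With $a=1$, inequality (3) gives $\|\Pi_\lambda v\|_\rho^2\le18\lambda$. Then (2) is an observable two-sided confidence bound for the excess risk of any predictor of norm at most 2. This includes the usual plug-in ridge estimator, rescaled if necessary.

## 5 Testing and confidence regions

From now on, $\varepsilon=1/2$. Appendix D contains the proofs.

### 5.1 Testing

Given $\|w_0\|\le1$, the null hypothesis $H_0$ is that $f^*=f_{w_0}$ holds $\rho$-almost surely, with arbitrary design. The alternative $H_1(r)$ consists of the laws that satisfy Assumption 3 and
$$w^*-w_0=T^{(c-1)/2}g,\qquad\|g\|\le2,\qquad\|w^*-w_0\|_\rho^2\ge r.$$

**Theorem 8 (Level and power).** Take $a=c$.

i) The test that rejects when $U(w_0)>C_1\hat\lambda_c^c$ has level at most $\alpha$.

ii) Suppose $c>1$ and $\operatorname{Var}(Y\mid P)\ge\sigma_0^2>0$. Consider the test that rejects when $\sqrt n\,U(w_0)>z_{1-\alpha}S(w_0)$, where $z_{1-\alpha}$ is the standard normal quantile, and that rejects with probability $\alpha$ if $\hat u=0$. Under $H_0$,
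$$|\mathbb P(\text{reject})-\alpha|\le Cn^{-(c-1)/(2c)},$$
where $C$ depends only on $\sigma_0,c,\gamma$.

iii) Both tests have power at least $1-\alpha$ on $H_1(Cr_{\rm test})$ for a sufficiently large constant $C$.

Part ii) needs no condition on the eigenvalues or eigenfunctions of $T$. The cutoff confines $\hat u$ to directions of substantial variance, which enforces a Lyapunov condition.

### 5.2 Confidence balls

Fix the smoothness $a$ under which coverage is required. The candidates are the vectors $\hat w_\lambda$ of norm at most 2, with $\lambda=2^k\hat\lambda_a$ and $k=0,1,\dots$. There are $O(\log n)$ distinct candidates, including zero. Let $\hat w$ minimize
$$Q(w)=\langle w,\hat T^{(4)}w\rangle-2\langle\hat h^{(4)},w\rangle$$
among them, where the superscript indicates computation on $I_4$. Set
$$\hat r^2=2\big(U(\hat w)+(C_1+4)\hat\lambda_a^a\big)_+.$$

**Theorem 9 (Honest and adaptive balls).** On $\mathcal M(a)$, we have $\|f_{\hat w}-f^*\|_{L^2(\rho)}\le\hat r$ with probability at least $1-\alpha$. For every $b>1$ and $c\in[a,2]$, on $\mathcal M(b,c)$ we have $\hat r^2\lesssim r_{\rm ball}$ with probability at least $1-\alpha$.

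The procedure uses neither $b$ nor $c$. For $a=1$, its coverage rests only on Assumptions 1 and 5.

### 5.3 Confidence intervals

Consider $\langle\ell,w^*\rangle$ for a fixed $\|\ell\|\le1$. The choice $\ell=\Phi_P$ gives $f^*(P)$. The choice $\ell=\int\Phi_P\,d\rho'(P)$ gives the mean response under another design $\rho'$.

**Theorem 10 (Intervals).** Let $c\in(1,2]$ and $\lambda=\max\{\lambda_0,n^{-1/c},(nN)^{-1/(c+1)}\}$. Define
$$\hat s^2=C_2\lambda^{c-1}\big(\lambda\langle\ell,B_\lambda\ell\rangle+\|\Pi_\lambda\ell\|^2\big).$$
On $\mathcal M(c)$, the interval $\langle\ell,\hat w_\lambda\rangle\pm\hat s$ contains $\langle\ell,w^*\rangle$ with probability at least $1-\alpha$, and always $\hat s^2\lesssim r_{\rm int}$.

If $\ell=\int\Phi_P\,d\rho'$ and $\chi=\int(d\rho'/d\rho)^2d\rho<\infty$, then $\hat s^2\lesssim\chi\{n^{-1}+(nN)^{-c/(c+1)}\}$ with probability at least $1-\alpha$.

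## 6 Lower bounds

**Assumption 11 (Non-degeneracy).** i) Some $x_0,x_1\in\Omega$ satisfy $\phi(x_0)\ne\phi(x_1)$ and $\|\phi(x_0)\|=\|\phi(x_1)\|$. ii) Some design $\rho^\circ$ has eigenvalues $\beta'j^{-b}\le\tau_j\le\beta j^{-b}$, with $\beta'>0$.

Condition i) holds for every nonconstant translation-invariant kernel on $\mathbb R^d$. Condition ii) says that the exponent $b$ is attained, and we use it only for terms that do not involve $N$. For example, it holds if $\Omega=\mathbb N$, the $\phi(j)$ are orthonormal, and $\rho^\circ$ gives $\delta_j$ mass proportional to $j^{-b}$. Constants in this section may depend on the objects in Assumption 11.

**Theorem 12 (Optimality).** Suppose Assumption 11 holds and $1\le a\le c\le2$. The following statements hold for all $n,N\ge2$, even for procedures that know $\rho$.

i) If $\|w_0\|\le1/2$ and a test of $H_0$ against $H_1(r)$ has both error probabilities at most $\alpha$, then $r\gtrsim r_{\rm test}$.

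ii) Suppose an $L^2(\rho)$ ball has coverage $1-\alpha$ on $\mathcal M(b,a)$. If its squared radius is at most $r$ with probability $1-\alpha$ on $\mathcal M(b,c)$, then $r\gtrsim r_{\rm ball}$.

iii) Suppose an interval for $f^*(\delta_{x_1})$ has coverage $1-\alpha$ on $\mathcal M(b,c)$. If its squared length is at most $r$ with probability $1-\alpha$ on that class, then $r\gtrsim r_{\rm int}$.

With observed distributions, confidence balls adapt to every $c\in[a,2]$ at no cost. Part ii) shows that small bags remove this adaptation entirely: if $N\lesssim n^{(b-1)/(ba+1)}$, the optimal radius has the same order for all $c\ge a$.

**Proposition 13 (Very small bags).** For the Gaussian kernel, under Assumption 11 i), each conclusion of Theorem 12 may be replaced by $r\ge e^{-CN\log N}$.

Appendix E proves both results.

## 7 Discussion

We have determined the optimal size of tests, confidence balls and confidence intervals under two-stage sampling, and hence the bag size that each requires. The results concern the regression function in a well-specified model with a known norm bound. The finite-sample constants are not optimized, and we do not derive a limit law for the plug-in ridge estimator. The case $c<1$ and embeddings based on optimal transport remain open.

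## References

- Bachoc, Béthune, González-Sanz and Loubes (2023). Improved learning theory for kernel distribution regression with two-stage sampling. arXiv:2308.14335.
- Bentkus and Götze (1996). The Berry–Esseen bound for Student's statistic. *Ann. Probab.*
- Breunig and Chen (2024). Adaptive, rate-optimal hypothesis testing in nonparametric IV models. *Econometrica*.
- Cai and Low (2006). Adaptive confidence balls. *Ann. Statist.*
- Caponnetto and De Vito (2007). Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*
- Cesa-Bianchi, Shalev-Shwartz and Shamir (2011). Online learning of noisy data. *IEEE Trans. Inf. Theory*.
- Fang, Guo and Zhou (2020). Optimal learning rates for distribution regression. *J. Complexity*.
- Fiedler (2026). Statistical learning theory for distributional classification. arXiv:2601.14818.
- Fischer and Steinwart (2020). Sobolev norm learning rates for regularized least-squares algorithms. *JMLR*.
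- Fuller (1987). *Measurement Error Models*. Wiley.
- Hagrass, Sriperumbudur and Li (2024). Spectral regularized kernel two-sample tests. *Ann. Statist.*
- Ingster and Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.
- Kim and Kim (2026). Semi-supervised learning with noisy proxy covariates: generalization bounds and distribution regression. arXiv:2606.00512.
- Kim and Ramdas (2024). Dimension-agnostic inference using cross U-statistics. *Bernoulli*.
- Koltchinskii and Li (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.
- Martinez-Taboada, Ramdas and Kennedy (2023). An efficient doubly-robust test for the kernel treatment effect. *NeurIPS*.
- Minsker (2017). On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.*
- Póczos, Singh, Rinaldo and Wasserman (2013). Distribution-free distribution regression. *AISTATS*.
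- Robins and van der Vaart (2006). Adaptive nonparametric confidence sets. *Ann. Statist.*
- Shang, Hu, Yang and Li (2026). Nonparametric in-context learning and inference via measure-indexed kernel ridge regression. arXiv:2610.28056.
- Szabó, Sriperumbudur, Póczos and Gretton (2016). Learning theory for distribution regression. *JMLR*.
- Zenati, Bozkurt and Gretton (2025). Doubly-robust estimation of counterfactual policy mean embeddings. *NeurIPS*.

# Appendix

Appendix A fixes notation. Appendices B, C, D and E prove the results of Sections 3, 4, 5 and 6, respectively.

## A Notations

Put $\eta=(nN)^{-1/2}$ and $\varepsilon_0=\varepsilon/8\le1/16$. A bound holds *with high probability* (w.h.p.) if enlarging its constant makes the failure probability any prescribed fraction of $\alpha$. Each proof uses a bounded number of such events. In Appendices B–D, constants depend on $(b,\beta)$ only where Assumption 3 is invoked.

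Let
$$T_n=\frac1n\sum_{i\in I_1}\Phi_{P_i}\otimes\Phi_{P_i},\qquad V=\mathbb E[\Psi\otimes\Psi],\qquad\Sigma=2\,\mathbb E[(\Psi-\Phi_P)^{\otimes2}].$$
Then $\operatorname{tr}\Sigma\lesssim1/N$, $V\preceq2T+\Sigma$ and $T\preceq2V+\Sigma$. The quantity $D_A(\lambda)$ is monotone in $A$, and $D_{2A+\Sigma}(\lambda)\le2D_A(\lambda)+\operatorname{tr}\Sigma/\lambda$. Hence
$$D_V(\lambda)\le2D_T(\lambda)+\frac C{N\lambda},\qquad D_T(\lambda)\le2D_V(\lambda)+\frac C{N\lambda}.\tag{5}$$
Assumption 3 gives $D_T(\lambda)\lesssim\lambda^{-1/b}$ by comparison with an integral.

Finally, write $\zeta=\hat h-\hat Tw^*=\zeta_0+\zeta_1$, where
$$\zeta_0=\frac1n\sum_{i\in I_1}(Y_i-f^*(P_i))\Phi_{P_i},\qquad\zeta_1=\frac1n\sum_{i\in I_1}Y_i(\Psi_i-\Phi_{P_i})-(\hat T-T_n)w^*.$$
Since $B_\lambda\hat T=I-\Pi_\lambda$,
$$\hat w_\lambda-w^*=B_\lambda\zeta-\Pi_\lambda w^*.\tag{6}$$

## B Analysis of the spectral estimator

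### B.1 Proof of Lemma 4

Let $m=\lfloor N/2\rfloor$. For the set kernel, take the empirical mean of $\phi$.

For the Gaussian kernel, take $\mathcal G=\bigoplus_{k\ge0}\mathcal H^{\otimes k}$ and
$$\Phi_P=e^{-\gamma\|\mu_P\|^2}\bigoplus_k\sqrt{\frac{(2\gamma)^k}{k!}}\,\mu_P^{\otimes k}=\sum_{l,k\ge0}(-1)^la_{lk}\|\mu_P\|^{2l}\mu_P^{\otimes k},\qquad a_{lk}=\frac{\gamma^l(2\gamma)^{k/2}}{l!\sqrt{k!}}.$$
With $j=2l+k$, the multinomial bound $j!/(l!\,l!\,k!)\le3^j$ gives $a_{lk}\le(6\gamma)^{j/2}/\sqrt{j!}$.

For $1\le j\le m$, form $j$ disjoint blocks of size $\lfloor m/j\rfloor$, with empirical embeddings $\hat\mu_1,\dots,\hat\mu_j$. The statistic
$$\Big(\prod_{i=1}^l\langle\hat\mu_{2i-1},\hat\mu_{2i}\rangle\Big)\,\hat\mu_{2l+1}\otimes\dots\otimes\hat\mu_j$$
is unbiased for $\|\mu_P\|^{2l}\mu_P^{\otimes k}$ and has norm at most 1. Replacing one draw changes it by at most $4j/m$.

Define $\Psi$ by inserting these statistics into the series, keeping the constant term and dropping the terms with $j>m$. Since $\sum_{l,k}(1+j)a_{lk}<\infty$, the statistic $\Psi$ is bounded, and replacing one draw changes it by $O(1/m)$. The Efron–Stein inequality, summed over coordinates, gives variance $O(1/m)$. The bias is at most
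$$\sum_{j>m}(j+1)(6\gamma)^{j/2}/\sqrt{j!}\le C^m/\sqrt{m!}.\qquad\square$$

### B.2 Concentration

Let $E(\lambda)$ be the event that
$$-\varepsilon_0(A+\lambda)\preceq\hat A-A\preceq\varepsilon_0(A+\lambda)$$
for all three pairs $(\hat A,A)=(\hat T,T),(T_n,T),(\hat V,V)$. These events increase with $\lambda$.

**Lemma B.1.** We have $\mathbb E\|\zeta_1\|^2\lesssim\eta^2$ and $\mathbb P(E(\lambda)\text{ fails})\lesssim\log(en)/(n\lambda)+\eta^2/\lambda^2$.

*Proof.* Put $\bar\Phi_P=\mathbb E_P\Psi$. The variables $\Psi\otimes\Psi'-\bar\Phi_P\otimes\bar\Phi_P$ and $Y(\Psi-\bar\Phi_P)$ are centered and have second moments $O(1/N)$. Replacing $\bar\Phi_P$ by $\Phi_P$ changes them by $O(\Delta_N)$. Averaging gives $\mathbb E\|\hat T-T_n\|_{\rm HS}^2\lesssim\eta^2$ and the first claim.

We use the operator Bernstein inequality (Minsker, 2017), in the form given in the appendix of Fischer and Steinwart (2020). Let $W_i$ be i.i.d. self-adjoint Hilbert–Schmidt operators with $\|W_i\|\le L$ and $\mathbb EW_i^2\preceq\Gamma$, where $\Gamma$ is trace class. Put $d=\log(2e\operatorname{tr}\Gamma/\|\Gamma\|)$. For $x\ge1$, with probability at least $1-2e^{-x}$,
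$$\Big\|\frac1n\sum_iW_i-\mathbb EW_1\Big\|\lesssim\frac{xLd}n+\sqrt{\frac{x\|\Gamma\|d}n}.$$

We may assume $\lambda\ge1/n$. For $(z,A)=(\Phi_P,T)$ or $(\Psi,V)$, take $W=((A+\lambda)^{-1/2}z)^{\otimes2}$ and $L=\kappa^2/\lambda$. Take $\Gamma=L\{A(A+\lambda)^{-1}+u\otimes u\}$ for any unit vector $u$. Then $L\le\|\Gamma\|\le2L$ and $d\lesssim\log(en)$.

If $x$ is a small multiple of $n\lambda/\log(en)$, the deviation is at most $\varepsilon_0/2$, except with probability at most $2/x$. This statement is trivial when $x<1$. Finally, Markov's inequality gives $\mathbb P(\|\hat T-T_n\|>\varepsilon_0\lambda/2)\lesssim\eta^2/\lambda^2$. $\square$

We fix $C_0\ge1$ so that $E(\lambda_0)$ holds w.h.p.

### B.3 Geometry of the cutoff

**Lemma B.2.** On $E(\lambda)$, with $B=B_\lambda$ and $\Pi=\Pi_\lambda$, the following hold.

i) For $u\in\mathcal G_\lambda$, each of $\|u\|_\rho^2$ and $\langle u,\hat Tu\rangle$ is at most $1+3\varepsilon_0$ times the other. In particular, $\|u\|_\rho^2\ge\frac34\lambda\|u\|^2$.

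ii) For all $v$ and $c\in[1,2]$, we have $\|\Pi v\|_\rho^2\le2\lambda\|\Pi v\|^2$ and $\|\Pi T^{(c-1)/2}\|^2\le(2\lambda)^{c-1}$. Thus (3) holds.

iii) For all $v$, we have $\langle Tv,BTv\rangle\le(1+3\varepsilon_0)\|v\|_\rho^2$ and
$$\big|\langle Tv,BTv\rangle-\|v\|_\rho^2\big|\le3\varepsilon_0\|v\|_\rho^2+\|\Pi v\|_\rho^2.$$

iv) $B\preceq3(T+\lambda)^{-1}$.

*Proof.* i) On $\mathcal G_\lambda$ we have $\lambda\|u\|^2\le\langle u,\hat Tu\rangle$. The two quadratic forms therefore differ by at most $\varepsilon_0$ times their sum.

ii) A unit vector $u\perp\mathcal G_\lambda$ has $\langle u,\hat Tu\rangle\le\lambda$. Hence $(1-\varepsilon_0)\|u\|_\rho^2\le(1+\varepsilon_0)\lambda$, and $\|u\|_\rho^2\le2\lambda$. Jensen's inequality then gives $\langle u,T^{c-1}u\rangle\le(2\lambda)^{c-1}$.

iii) We have $\langle Tv,BTv\rangle=\sup_{u\in\mathcal G_\lambda}\langle u,Tv\rangle^2/\langle u,\hat Tu\rangle$, with $0/0=0$. Replacing $\hat T$ by $T$ changes this by a factor of at most $1+3\varepsilon_0$. The result is the squared norm of the $L^2(\rho)$ projection of $f_v$ onto $\{f_u:u\in\mathcal G_\lambda\}$. Since $v-\Pi v\in\mathcal G_\lambda$, that squared norm lies between $\|v\|_\rho^2-\|\Pi v\|_\rho^2$ and $\|v\|_\rho^2$.

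iv) We have $\hat T+\lambda\succeq(1-\varepsilon_0)(T+\lambda)$, and hence $B\preceq2(\hat T+\lambda)^{-1}\preceq3(T+\lambda)^{-1}$. $\square$

### B.4 Proof of Proposition 6

Fix a deterministic $\lambda'\ge\lambda_0$. We have $\mathbb E\langle\zeta_0,(T+\lambda')^{-1}\zeta_0\rangle\le D_T(\lambda')/n$. By Lemmas B.1 and B.2 iv), w.h.p. and simultaneously for all $\lambda\ge\lambda'$,
$$\langle\zeta,B_\lambda\zeta\rangle\lesssim R_\lambda:=(\lambda')^{-1/b}/n+\eta^2/\lambda.$$
Equation (6) and Lemma B.2 now give
$$\|\hat w_\lambda-w^*\|_\rho^2\lesssim\lambda^c+R_\lambda,\qquad\|\hat w_\lambda\|\le1+C\sqrt{R_\lambda/\lambda}.\tag{7}$$
Take $\lambda'=\lambda$ as in the proposition, and note that $\lambda_0\lesssim n^{-b/(bc+1)}+(nN)^{-1/(c+1)}$. $\square$

## C Analysis of the cross U-statistic

We prove Theorem 7. Write $\hat\lambda=\hat\lambda_a$ and $\lambda_1=\max\{\lambda_0,\eta^{2/(a+1)}\}$. Definition (1) and the bound $D_{\hat V}(\lambda)\le\kappa^2/\lambda$ imply
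$$1/n\le\hat\lambda^a,\qquad\eta^2/\hat\lambda\le\hat\lambda^a,\qquad\hat\lambda\lesssim1.\tag{8}$$

### C.1 The selected cutoff

Fix $\lambda\ge\lambda_0$. On $E(\lambda_0)$, the quantity $D_{\hat V}(\lambda)$ is within a factor 2 of
$$\frac1n\sum_{i\in I_1}\langle\Psi_i,(V+\lambda)^{-1}\Psi_i\rangle.$$
This average has mean $D_V(\lambda)$ and variance at most $\kappa^2D_V(\lambda)/(n\lambda)\le\kappa^2D_V(\lambda)$. By Chebyshev's inequality there is a constant $C'$, independent of $\lambda$, such that w.h.p.
$$\frac1{C'}\le\frac{D_{\hat V}(\lambda)+1}{D_V(\lambda)+1}\le C'.\tag{9}$$
We use (9) at only two deterministic values.

First, let $\lambda^\circ$ be the smallest $\lambda\ge\lambda_1$ with $D_V(\lambda)+1\le C'n^2\lambda^{2a}$. If $\lambda^\circ>\lambda_1$, equality holds at $\lambda^\circ$, and (9) gives $D_{\hat V}(\lambda^\circ)+1\ge n^2(\lambda^\circ)^{2a}$. Monotonicity then gives $\hat\lambda\ge\lambda^\circ$, which also holds if $\lambda^\circ=\lambda_1$. Therefore $D_V(\hat\lambda)\le C'n^2\hat\lambda^{2a}$. By (5) and (8),
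$$\sqrt{D_T(\hat\lambda)}+\frac1{N\hat\lambda}\lesssim n\hat\lambda^a.\tag{10}$$

Second, suppose Assumption 3 holds, and let $\lambda^\dagger=L(n^{-2b/(2ba+1)}+\lambda_1)$ with $L\ge1$. Each of $(\lambda^\dagger)^{-1/b}$, $1/(N\lambda^\dagger)$ and $1$ is at most $n^2(\lambda^\dagger)^{2a}/L$. For a large constant $L$, (5) and (9) therefore give $\hat\lambda\le\lambda^\dagger$. This proves (4), because $\eta\le\eta^{2/(a+1)}$ and $\log(en)/n\lesssim n^{-2b/(2ba+1)}$.

### C.2 Mean and variance

Condition on $I_1\cup I_4$, and suppose that $E(\lambda_0)$ and (10) hold. Write $B=B_{\hat\lambda}$. Conditional independence of $Y,\Psi,\Psi'$ given $P$ yields
$$\mathbb EZ(w)=Tv+e,\qquad e=\mathbb E\big[\langle w,\Phi_P-\bar\Phi_P\rangle\bar\Phi_P+f_v(P)(\bar\Phi_P-\Phi_P)\big],\qquad\|e\|\lesssim\Delta_N.\tag{11}$$
Put $z=B^{1/2}Z(w)$, $m=\mathbb Ez$ and $M=\|\mathbb E[z\otimes z]\|_{\rm HS}$. The residual in $Z(w)$ is bounded, so $\mathbb E[Z\otimes Z]\preceq C(2T+\Sigma)$. Lemma B.2 iv) and (10) give
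$$M\lesssim\|T^{1/2}BT^{1/2}\|_{\rm HS}+\operatorname{tr}\Sigma/\hat\lambda\lesssim n\hat\lambda^a.$$

The statistic $U(w)$ is the inner product of two independent averages of $n$ copies of $z$. Its mean is $\|m\|^2$, and
$$\operatorname{Var}U(w)\le\frac{2\|m\|^2M}n+\frac{M^2}{n^2},\qquad\frac{\mathbb ES(w)^2}n\le\frac{\mathbb E\xi_i^2}{n}\le\frac{\|m\|^2M}n+\frac{M^2}{n^2}.$$
Thus, w.h.p.,
$$\big|U(w)-\|m\|^2\big|+S(w)/\sqrt n\lesssim\|m\|\hat\lambda^{a/2}+\hat\lambda^a.\tag{12}$$

By (8) and (11), $\|B^{1/2}e\|^2\lesssim\hat\lambda^a$. Lemma B.2 iii) and Young's inequality then give $\|m\|^2\le2\|v\|_\rho^2+C\hat\lambda^a$ and
$$\big|\|m\|^2-\|v\|_\rho^2\big|\le5\varepsilon_0\|v\|_\rho^2+\|\Pi_{\hat\lambda}v\|_\rho^2+C\hat\lambda^a.\tag{13}$$
Young's inequality also bounds the left side of (12) by $\varepsilon_0\|m\|^2+C\hat\lambda^a$. Adding the two bounds proves (2). Inequality (3) is Lemma B.2 ii). $\square$

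## D Analysis of the tests and confidence regions

### D.1 Proof of Theorem 8

**Level.** Under $H_0$ we may take $w^*=w_0$. Part i) is then (2) with $v=0$.

**Power.** Under $H_1(Cr_{\rm test})$, inequality (3) gives $\|\Pi_{\hat\lambda}v\|_\rho^2\le16\hat\lambda^c$. By (4), choosing $C$ large makes $\|v\|_\rho^2/\hat\lambda^c$ exceed any prescribed constant. The first test then rejects by (2). By (13), the ratio $\|m\|^2/\hat\lambda^c$ is also large, so the second test rejects by (12).

**Normal calibration.** Let $\lambda_-=\max\{n^{-1/c},\eta^{2/(c+1)}\}\le\hat\lambda$ and $\omega=n^{-(c-1)/(2c)}$. Lemma B.1 gives
$$\mathbb P(E(\lambda_-)\text{ fails})\lesssim n^{-(c-1)/c}\log(en)+n^{-(c-1)/(c+1)}\lesssim\omega.$$
Condition on $I_1\cup I_2$, and suppose that $E(\lambda_-)$ holds. If $\hat u=0$, the rejection probability is exactly $\alpha$.

Otherwise the $\xi_i$ are i.i.d., with $|\xi_i|\lesssim\|\hat u\|$. By (11), $|\mathbb E\xi_i|\lesssim\Delta_N\|\hat u\|$. Conditioning on $P$ and its bag shows that their variance $\sigma^2$ satisfies
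$$\sigma^2\ge\sigma_0^2\,\mathbb E\langle\hat u,\Psi\rangle^2\ge\sigma_0^2\,\mathbb E\langle\hat u,\bar\Phi_P\rangle^2\ge\sigma_0^2\big(\tfrac12\|\hat u\|_\rho^2-\Delta_N^2\|\hat u\|^2\big)\ge\tfrac18\sigma_0^2\hat\lambda\|\hat u\|^2.$$
The last step uses $\hat u\in\mathcal G_{\hat\lambda}$, Lemma B.2 i) and $\Delta_N^2\le\hat\lambda/4$. Since $(n\hat\lambda)^{-1/2}\le\omega$ and $\Delta_N\le1/n$,
$$\frac{\|\xi_i\|_\infty}{\sigma\sqrt n}\lesssim\omega,\qquad\frac{\sqrt n\,|\mathbb E\xi_i|}\sigma\lesssim\omega.$$

By Bentkus and Götze (1996), the Kolmogorov distance between $\sqrt n(U-\mathbb E\xi_i)/S$ and $\mathcal N(0,1)$ is at most $C\,\mathbb E|\xi_i-\mathbb E\xi_i|^3/(\sigma^3\sqrt n)\lesssim\omega$. Chebyshev's inequality gives $\mathbb P(S<\sigma/2)\lesssim\omega^2$. Outside that event, removing the centering shifts the statistic by $O(\omega)$. Part ii) follows because the normal density is bounded. $\square$

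### D.2 Proof of Theorem 9

**Coverage.** Every candidate lies in $\mathcal G_{\hat\lambda}$. Hence $v=w^*-\hat w$ satisfies $\Pi_{\hat\lambda}v=\Pi_{\hat\lambda}w^*$, and (3) gives $\|\Pi_{\hat\lambda}v\|_\rho^2\le4\hat\lambda^a$. By (2),
$$\|v\|_\rho^2\le\hat r^2\le3\|v\|_\rho^2+C\hat\lambda^a.\tag{14}$$

**A good candidate.** Suppose now that the law is in $\mathcal M(b,c)$. Apply (7) with $\lambda'=L\max\{\lambda_0,n^{-b/(bc+1)}\}$, and let $\lambda$ be the first grid point that is at least $\lambda'$. Then $R_\lambda/\lambda\le2/L$, so $\|\hat w_\lambda\|\le2$ for a large constant $L$. Also $\lambda\lesssim n^{-b/(bc+1)}+\hat\lambda$. By (7) and (8),
$$\|\hat w_\lambda-w^*\|_\rho^2\lesssim n^{-bc/(bc+1)}+\hat\lambda^a.\tag{15}$$

**Selection.** Put $w^\circ=(I-\Pi_{\hat\lambda})w^*$. For a candidate $w$, let $u=w-w^\circ\in\mathcal G_{\hat\lambda}$. Then
$$Q(w)-Q(w^\circ)=\langle u,\hat T^{(4)}u\rangle-2\big\langle\zeta_0^{(4)}+\zeta_1^{(4)}+\hat T^{(4)}\Pi_{\hat\lambda}w^*,\,u\big\rangle.$$
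Apply Lemma B.1 to fold $I_4$, and recall that $\hat\lambda\|u\|^2\le\frac43\|u\|_\rho^2$. W.h.p., the following hold for all candidates.

- The quadratic term lies between $\frac12\|u\|_\rho^2$ and $\frac32\|u\|_\rho^2$.
- By (8), $|\langle\zeta_1^{(4)},u\rangle|\lesssim\eta\|u\|\lesssim\hat\lambda^{a/2}\|u\|_\rho$.
- By Lemma B.2 ii),
$$|\langle\hat T^{(4)}\Pi_{\hat\lambda}w^*,u\rangle|\le2\|(T+\hat\lambda)^{1/2}\Pi_{\hat\lambda}w^*\|\,\|(T+\hat\lambda)^{1/2}u\|\lesssim\hat\lambda^{a/2}\|u\|_\rho.$$
- Given $I_1$, we have $\mathbb E\langle\zeta_0^{(4)},u\rangle^2\le\|u\|_\rho^2/n$. Chebyshev's inequality and a union bound give $|\langle\zeta_0^{(4)},u\rangle|\lesssim\|u\|_\rho\sqrt{\log(en)/n}$.

It follows that
$$\|\hat w-w^\circ\|_\rho^2\lesssim\min_w\|w-w^\circ\|_\rho^2+\hat\lambda^a+\log(en)/n,$$
where the minimum is over the candidates. Combining this with $\|w^\circ-w^*\|_\rho^2\le4\hat\lambda^a$, (14) and (15) gives $\hat r^2\lesssim n^{-bc/(bc+1)}+\hat\lambda^a$. Finally, apply (4). Its first term is at most $n^{-bc/(bc+1)}$ because $2a\ge c$. $\square$

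### D.3 Proof of Theorem 10

Write $B=B_\lambda$ and $\Pi=\Pi_\lambda$. By (6),
$$\langle\ell,\hat w_\lambda-w^*\rangle=\langle B\ell,\zeta_0\rangle+\langle B\ell,\zeta_1\rangle-\langle\Pi\ell,\Pi w^*\rangle.$$
The operator $B$ and the event $E(\lambda)$ are determined by the distributions and their bags. Given these, the first term is centered. On $E(\lambda)$, its variance is at most $\langle B\ell,T_nB\ell\rangle/n\lesssim\langle\ell,B\ell\rangle/n$.

W.h.p., the square of the second term is $O(\langle\ell,B\ell\rangle\eta^2/\lambda)$. By Lemma B.2 ii), the square of the third is at most $(2\lambda)^{c-1}\|\Pi\ell\|^2$. Coverage follows because $1/n$ and $\eta^2/\lambda$ are at most $\lambda^c$.

Since $\lambda B+\Pi\preceq I$, we have $\hat s^2\le C_2\lambda^{c-1}$. For $c>1$ we also have $\lambda\lesssim n^{-1/c}+(nN)^{-1/(c+1)}$, which proves the first length bound.

For the second, Cauchy–Schwarz gives $\langle\ell,u\rangle^2\le\chi\|u\|_\rho^2$ for all $u$. Lemma B.2 i) and ii) then give $\langle\ell,B\ell\rangle\le2\chi$ and $\|\Pi\ell\|^2\le2\lambda\chi$. Hence $\hat s^2\lesssim\chi\lambda^c$. $\square$

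## E Analysis of the lower bounds

All constructions use $Y\in\{-1,1\}$ with conditional mean $f_{w_0+w}(P)$, where $\|w_0\|,\|w\|\le1/2$. For parts ii) and iii) of Theorem 12, take $w_0=0$. Throughout, $s\in(0,1/2]$ is a sufficiently small constant.

### E.1 A two-point reduction

Suppose that two laws share a design, have parameters $w_0$ and $w_0+w$, and give data distributions within total variation $1/4$. Any test between them has total error at least $3/4>2\alpha$.

Suppose also that a region has coverage $1-\alpha$ under both laws, and has squared radius or length at most $r$ with probability $1-\alpha$ under the first. Under the first law, it then has this size and contains both targets with probability at least $1-3\alpha-1/4>0$. Hence $4r$ is at least the squared distance between the targets.

### E.2 Two nearby distributions

Let $P_t=(\frac12+t)\delta_{x_1}+(\frac12-t)\delta_{x_0}$ and $D=\|\phi(x_1)-\phi(x_0)\|$. For $0<t\le1/4$, let $\rho$ be uniform on $\{P_t,P_{-t}\}$. Its covariance has rank at most two, so Assumption 3 holds.

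Put $d_t=(\Phi_{P_t}-\Phi_{P_{-t}})/2$. The two features have equal norms, so $d_t$ is an eigenvector of $T$ with eigenvalue $\tau=\|d_t\|^2$. For the set kernel, $\tau=D^2t^2$ and $\langle d_t,\Phi_{P_{1/2}}\rangle=D^2t/2$. For the Gaussian kernel,
$$\tau=\tfrac12(1-e^{-4\gamma D^2t^2}),\qquad\langle d_t,\Phi_{P_{1/2}}\rangle=\tfrac12\big(e^{-\gamma D^2(1/2-t)^2}-e^{-\gamma D^2(1/2+t)^2}\big).$$
In both cases these quantities have orders $t^2$ and $t$. Thus $w=s\tau^{(c-1)/2}d_t/\|d_t\|$ satisfies the source condition, and
$$f_w(P_{\pm t})=\pm s\tau^{c/2},\qquad\|w\|_\rho^2\asymp s^2t^{2c},\qquad f_w(\delta_{x_1})^2\asymp s^2t^{2(c-1)}.\tag{16}$$

Let $p_\pm$ be the laws of a bag $X$ under $P_{\pm t}$. The marginal law of $X$ does not depend on $w$. The $\chi^2$ divergence for one labelled bag is therefore
$$\mathbb E\,\frac{\mathbb E[f_w(P)\mid X]^2}{1-\mathbb E[f_{w_0}(P)\mid X]^2}\le\frac43s^2\tau^c\sum_x\frac{(p_+(x)-p_-(x))^2}{2(p_+(x)+p_-(x))}.$$
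The sum is at most 1. It is also at most
$$\sum_x\big(\sqrt{p_+(x)}-\sqrt{p_-(x)}\big)^2=2\big(1-(1-4t^2)^{N/2}\big)\le4Nt^2.$$

Choose $t^2=\frac1{16}\max\{n^{-1/c},(nN)^{-1/(c+1)}\}$. Then $nt^{2c}\min\{1,Nt^2\}\le1$. The divergence for the whole sample is at most $e^{Cs^2}-1$, so Section E.1 applies for small $s$.

By (16), this proves part iii) of Theorem 12 and the term $(nN)^{-c/(c+1)}$ in part i). For part ii), use the same construction with $a$ in place of $c$. The zero function gives a law in $\mathcal M(b,c)$, and the perturbation gives a law in $\mathcal M(b,a)$. Hence $r\gtrsim(nN)^{-a/(a+1)}$.

### E.3 The one-stage terms

These arguments follow Ingster and Suslina (2003) and Caponnetto and De Vito (2007). Use the design $\rho^\circ$ and reveal the $P_i$, which can only help the statistician.

Let $e_1,\dots,e_k$ be an $L^2(\rho^\circ)$-orthonormal basis for the span of the first $k$ eigenfunctions. Choose it to diagonalize the form $\int fg/(1-f_{w_0}^2)\,d\rho^\circ$, whose diagonal entries $m_j$ lie in $[1,4/3]$. For $\theta\in\{-1,1\}^k$, let
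$$g_\theta=s\sqrt{\tau_k^c/k}\,\sum_{j\le k}\theta_je_j.$$
This function has squared $L^2$ norm $s^2\tau_k^c$. It equals $f_w$ for some $w=T^{(c-1)/2}g$ with $\|g\|\le s$.

**Testing.** Mix uniformly over $\theta$. With $\theta'$ an independent copy, the divergence from the null satisfies
$$1+\chi^2=\mathbb E\Big(1+\frac{s^2\tau_k^c}k\sum_jm_j\theta_j\theta_j'\Big)^{4n}\le\exp\big(Cs^4n^2\tau_k^{2c}/k\big).$$
For $k=\lceil n^{2/(2bc+1)}\rceil$, the exponent is $O(s^4)$. For small $s$ the total variation is at most $1/4$. Hence $r\gtrsim\tau_k^c\gtrsim n^{-2bc/(2bc+1)}$, which completes part i).

**Confidence balls.** Take $k=\lceil32n^{1/(bc+1)}\rceil$. The Varshamov–Gilbert bound gives at least $e^{k/8}$ sign vectors at pairwise Hamming distance at least $k/4$. The corresponding functions have squared distances at least $s^2\tau_k^c$.

Each sample law has Kullback–Leibler divergence at most $4ns^2\tau_k^c\lesssim s^2k$ from the null. For small $s$, Fano's inequality shows that every rule misidentifies $\theta$ with average probability greater than $1/2$. The center of the ball, however, is within $\sqrt r$ of the truth with probability at least $1-2\alpha>1/2$. Thus $4r\ge s^2\tau_k^c\gtrsim n^{-bc/(bc+1)}$, which completes part ii). $\square$

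### E.4 Proof of Proposition 13

Write $P^y=P_{1/2-y}$ for $0\le y\le y_0\le1$, and put $\gamma'=\gamma D^2$. Then
$$K(P^y,P^{y'})=\sum_{k\ge0}\psi_k(y)\psi_k(y'),\qquad\psi_k(y)=e^{-\gamma'y^2}\sqrt{(2\gamma')^k/k!}\;y^k.$$
Let $\rho$ be uniform on the distributions $P^{jh}$, $0\le j\le N+1$, where $h=y_0/(N+1)$. Truncating the expansion gives
$$\tau_j\le\sum_{k\ge j-1}(2\gamma'y_0^2)^k/k!\qquad(j\ge2).$$
Assumption 3 therefore holds for a sufficiently small constant $y_0$.

Any function $f$ on these points is interpolated by $e^{-\gamma'y^2}p(y)$, where $p$ is a polynomial of degree at most $N+1$. The coefficients of each Lagrange basis polynomial have absolute sum at most $(2/h)^{N+1}$. Expanding the interpolant in the $\psi_k$ shows that $f=f_w$ for some $w$ with $\|w\|^2\le e^{CN\log N}\|f\|_{L^2(\rho)}^2$. Hence $T$ has $N+2$ nonzero eigenvalues, each at least $e^{-CN\log N}$.

For a large constant $C'$, the function
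$$f(P^{jh})=e^{-C'N\log N}(-1)^j\binom{N+1}j$$
consequently satisfies the source condition with $\|g\|\le1/2$.

The probability of any bag under $P^y$ is a polynomial in $y$ of degree at most $N$, so its finite difference of order $N+1$ vanishes. Thus $\mathbb E[f(P)\mid X]=0$, and adding $f$ to the regression function leaves the law of the data unchanged. Both $\|f\|_{L^2(\rho)}$ and $|f(\delta_{x_1})|$ are at least $e^{-C'N\log N}$. Section E.1 gives all three conclusions. $\square$
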